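# How Much of the Stein Effect Survives Model Mixing?

Claude

*Autonomous unpublished manuscript*

## Abstract

A James–Stein estimator applied to a subset of the coefficients in a Gaussian regression saves some risk relative to least squares. Given $M$ subset models, we ask what fraction of the best model's saving a single estimator can retain at every parameter value. We work in the canonical model with known variance, and each model shrinks one or two disjoint sets of at least $k\ge3$ coordinates.

In the worst case over such classes, the optimal fraction is of order $M^{-1/k}$, with constants free of $M$, $k$ and the dimension. Mixing does not achieve this. In the worst case, a convex combination of the models' estimators retains at most a constant times $M^{-2/k}$, whatever its weights. Explicit power weights attain that bound up to a factor of order $1+(\log M)/k$. Leung's exponential weights with uniform prior retain at most $2/M$, at every temperature and on every class of $M$ distinct two-set models.

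For models that shrink one set of exactly $k$ coordinates, we also find the exact limit of the optimal fraction as $k\to\infty$ and $(\log M)/k$ tends to a positive constant. The main tool for the order $M^{-1/k}$ is a dimension-free Hardy inequality for unions of coordinate subspaces, whose coefficients obey a Kraft inequality.

## 1 Overview

Leung (2004) proved two things about his mixture of two-set shrinkage estimators. Its risk is within $1+8\log M$ of the best of the $M$ components, and it is minimax. When the best component saves less than $8\log M$, the first statement is void, and the second promises only a nonnegative saving. This is the situation whenever the shrinkage is weak or the class is large.

We study a guarantee that remains informative there: the combined estimator should keep a fixed *fraction* of every component's saving. We determine how large the fraction can be, for mixtures and for arbitrary estimators.

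### 1.1 Problem Statement

We observe $X\sim N_d(\theta,I)$. The **saving** of an estimator $\hat\theta=X-h(X)$ is
$$s(\hat\theta,\theta)=d-\mathbb E|\hat\theta-\theta|^2=\mathbb E\big[2(X-\theta)\cdot h-|h|^2\big].\tag{1.1}$$

For $B\subseteq\{1,\dots,d\}$ of size $b\ge3$, let $x_B$ be $x$ with the coordinates outside $B$ set to zero, and put $\gamma_B=(b-2)/|x_B|^2$. The James–Stein estimator on $B$ has $h_B=\gamma_Bx_B$, and its positive part has $h_B^+=(\gamma_B\wedge1)x_B$. By Stein's (1981) identity, their savings are $s_B(\theta)=\mathbb E S_B(X)$ and $s_B^+(\theta)=\mathbb E S_B^+(X)$, where
$$S_B=\frac{(b-2)^2}{|x_B|^2},\qquad S_B^+=\begin{cases}S_B,&|x_B|^2>b-2,\\ 2b-|x_B|^2,&\text{otherwise.}\end{cases}$$
We shall use the inequalities
$$\frac{(b-2)^2}{b+|\theta_B|^2}\le s_B\le s_B^+,\qquad S_B^+\le\frac{b+2}{b-2}\,S_B\le\frac{b^2}{|x_B|^2}.\tag{1.2}$$
The first is Jensen's inequality. The second is the classical dominance of the positive part (Lehmann and Casella, 1998, Chapter 5). The third holds because $y(2b-y)$ increases on $[0,b-2]$.

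A **model** $m$ consists of one set or two disjoint sets. Its estimator shrinks each set separately and leaves any other coordinates alone. It saves $s_m^+=\sum_{B\in m}s_B^+$, or $s_m=\sum_{B\in m}s_B$ without the positive part. Leung's **two-set models** are the partitions $\{B,B^c\}$.

An estimator **retains the fraction** $\kappa$ on a class $\mathcal M$ if
$$s(\hat\theta,\theta)\ge\kappa\max_{m\in\mathcal M}s_m^+(\theta)\qquad\text{for all }\theta\in\mathbb R^d.$$
Let $\kappa_*(M,k)$ be the supremum of the fractions that can be retained on every class of at most $M$ models whose sets have size at least $k$, in every dimension. Define $\kappa_{\rm mix}(M,k)$ in the same way, allowing only **mixtures**. These are convex combinations of the models' estimators, with or without positive parts, whose weights are arbitrary measurable functions of $X$.

For all $k\ge3$ and $M\ge1$, with $\lambda=(\log M)/k$, we will show
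$$\frac{M^{-1/k}}{640}\le\kappa_*(M,k)\le36\,M^{-1/k},\tag{1.3}$$
$$\frac{M^{-2/k}}{28(1+\lambda)}\le\kappa_{\rm mix}(M,k)\le76\,M^{-2/k}.\tag{1.4}$$
For small $\lambda$, both fractions are close to one, and mixing loses the smallest possible order:
$$\lambda/10\le1-\kappa_*(M,k)\le1-\kappa_{\rm mix}(M,k)\le9\lambda\qquad\text{if }8^8\le M\le e^k.\tag{1.5}$$

### 1.2 Background

The oracle inequalities of Leung (2004) and Leung and Barron (2006) were extended to affine estimators by Dalalyan and Salmon (2012) and Bellec (2018); see also Peng (2026). Bellec and Zhang (2021) treat selection among nonlinear estimators. These bounds have additive remainders that do not vanish with the saving, so they guarantee no positive fraction.

The closest construction is the multiple shrinkage estimator of George (1986a,b), a minimax mixture of James–Stein estimators. Proper Bayes versions are due to Bhagwat, Strawderman and George (2026). George's weights are powers of the residual norms when those norms are large, and the weights of Section 2 are relatives of his. His estimator can retain as little as $1/M$, however (Section 4.3).

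The nearest precedent for the exponent in (1.3) is Stein's (1981) estimator truncated at an order statistic. His risk formula yields a fraction of order $k/d$ for the class of all $k$-subsets, a class with full permutation symmetry. We know of no earlier result like (1.3) for arbitrary classes, nor of the separation between (1.3) and (1.4).

The link between risk and Dirichlet forms goes back to Brown (1971) and Stein (1981). Hardy inequalities with several singularities are studied by Bosi, Dolbeault and Esteban (2008) and Lundholm (2015), among others. Our proof uses the frequency splitting of Chemin and Xu (1997) and Rumin (2011). The step specific to coordinate subsets is Lemma 3.2, which iterates an inequality of Carlson (1934).

### 1.3 Outline

Section 2 analyses a mixture with power weights. Section 3 constructs an estimator of the optimal order. Section 4 proves the impossibility results and completes (1.3)–(1.5). Section 5 gives the exact limit for large sets.

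Throughout, $b=\#B$, $\phi$ is the standard normal density on $\mathbb R^d$, and $\|\cdot\|$ is the Lebesgue $L^2$ norm. The Fisher information of a density $p$ is $J(p)=4\|\nabla\sqrt p\|^2$.

## 2 Mixing with Power Weights

### 2.1 Saving Estimate for the Mixture

Suppose that all sets have size at least $k$. Put $h_m=\sum_{B\in m}h_B=\Gamma_mx$, with $\Gamma_m$ diagonal, and $S_m=\sum_{B\in m}S_B$. Direct calculation gives
$$|h_m|^2=\nabla\cdot h_m=S_m,\qquad\nabla S_m=-2\Gamma_mh_m,\qquad0\preceq\Gamma_m\preceq\frac{S_m}{k-2}I.\tag{2.1}$$
For prior weights $w_m>0$ with $\sum_m w_m\le1$ and a power $a>0$, define
$$\rho_m=\frac{w_mS_m^a}{\sum_nw_nS_n^a},\qquad\bar h=\sum_m\rho_mh_m,\qquad\hat\theta=X-\bar h.$$

The field $\bar h$ is smooth off finitely many subspaces of codimension at least three, hence on almost every line parallel to an axis. Both $|\bar h|^2$ and the first derivatives of $\bar h$ are bounded by a constant times $\sum_mS_m$, which has finite expectation. So Stein's identity applies, and $\hat s=2\nabla\cdot\bar h-|\bar h|^2$ is unbiased for the saving. Writing $T_m=2a\Gamma_m/S_m$, so that $\nabla\log S_m^a=-T_mh_m$, we get
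$$\hat s=2\sum_m\rho_m\big[\nabla\cdot h_m-T_mh_m\cdot(h_m-\bar h)\big]-|\bar h|^2.\tag{2.2}$$

**[2.3] Lemma.**

*(a) If $a=(k-2)/8$, then $\hat s\ge\sum_m\rho_mS_m$.*

*(b) If $a=(1-\varepsilon)(k-2)/2$ with $0<\varepsilon<1$, then $\hat s\ge\varepsilon\sum_m\rho_mS_m$.*

*Proof.* (a) Symmetrizing (2.2) gives
$$\hat s=\sum_m\rho_mS_m+\frac12\sum_{m,n}\rho_m\rho_n\Big[|h_m-h_n|^2-2(T_mh_m-T_nh_n)\cdot(h_m-h_n)\Big].$$
It suffices to show $|T_mh_m-T_nh_n|\le\frac12|h_m-h_n|$. With $e_m=h_m/|h_m|$, a difference of squares gives
$$T_mh_m-T_nh_n=2a\Big(\frac{\Gamma_m}{|h_m|}+\frac{\Gamma_n}{|h_n|}\Big)(e_m-e_n).$$
By (2.1), the matrix in parentheses has norm at most $(|h_m|+|h_n|)/(k-2)$. Since $|e_m-e_n|\le2$,
$$|h_m-h_n|^2=(|h_m|-|h_n|)^2+|h_m||h_n||e_m-e_n|^2\ge\tfrac14(|h_m|+|h_n|)^2|e_m-e_n|^2,$$
which is the inequality of Dunkl and Williams (1964). Hence $|T_mh_m-T_nh_n|\le\frac{4a}{k-2}|h_m-h_n|$, as required.

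(b) Replace $\nabla\cdot h_m$ by $|h_m|^2$ in (2.2) and fix a coordinate. Let $y_m$, $\bar y$ and $t_m$ be the corresponding entries of $h_m$, $\bar h$ and $T_m$, so that $0\le t_m\le1-\varepsilon$. Since $2y(y-\bar y)\ge y^2-\bar y^2$, this coordinate contributes
$$2\sum_m\rho_m(1-t_m)y_m(y_m-\bar y)+\bar y^2\ge\sum_m\rho_m(1-t_m)y_m^2\ge\varepsilon\sum_m\rho_my_m^2.$$
Now sum over the coordinates. □

*Remark.* Leung proved that his mixture is minimax for inverse temperature $\beta\le1/8$, and suspected that larger values would do. His weights are proportional to $w_m\exp(\beta\sum_{B\in m}S_B^c)$, where $S_B^c=S_B^+-4\cdot\mathbb 1\{|x_B|^2\le b-2\}$ is continuous. For that mixture, (2.2) holds with the positive-part fields $h_m^+$ and with $T_m$ having entries $2\beta(\gamma_B\wedge1)$. Since $\nabla\cdot h_m^+\ge|h_m^+|^2$, the proof of (b) with $\varepsilon=0$ shows minimaxity for all $0\le\beta\le1/2$. ◁

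### 2.2 Saving Bound

**[2.4] Theorem (Power Weights).** *For every model $m$ and every $\theta$, the two mixtures of Lemma 2.3 satisfy, respectively,*
$$s(\hat\theta,\theta)\ge w_m^{8/(k+6)}s_m(\theta)\qquad\text{and}\qquad s(\hat\theta,\theta)\ge\varepsilon\,w_m^{2/((1-\varepsilon)k)}s_m(\theta).$$

*Proof.* By Hölder's inequality,
$$\sum_n\rho_nS_n=\frac{\sum_nw_nS_n^{a+1}}{\sum_nw_nS_n^a}\ge\Big(\sum_nw_nS_n^{a+1}\Big)^{1/(a+1)}\ge w_m^{1/(a+1)}S_m.$$
In case (a), $a+1=(k+6)/8$. In case (b), $a+1\ge(1-\varepsilon)k/2$. Take expectations. □

Now let $w_m=1/M$, and recall from (1.2) that $s_m\ge\frac{k-2}{k+2}s_m^+\ge s_m^+/5$. The first bound gives
$$s(\hat\theta,\theta)\ge s_m^+-(4+8\log M)\,\frac{s_m^+}{k},\tag{2.5}$$
and hence the last inequality in (1.5). The remainder is essentially Leung's, multiplied by $s_m^+/k$. It is the smaller of the two when the saving is well below $k$, and his is the smaller when the saving exceeds $k$.

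In the second bound, take $\varepsilon=1/(2+2\lambda)$. Then $2\lambda/(1-\varepsilon)\le2\lambda+1$, so the retained fraction is at least $M^{-2/k}/(10e(1+\lambda))$. This proves the left side of (1.4).

## 3 An Estimator of the Optimal Order

### 3.1 From a Hardy Inequality to an Estimator

The following is the standard construction of a positive supersolution (see Cycon et al., 1987), in the form we need.

**[3.1] Lemma.** *Let $d\ge3$ and let $V\ge0$ be measurable. Suppose that for some $c<4$ we have $\int Vu^2\le c\|\nabla u\|^2$ for all $u\in C_c^\infty(\mathbb R^d)$. Then some estimator satisfies $s(\hat\theta,\theta)\ge\mathbb E_\theta V(X)$ for all $\theta$.*

*Proof.* Let $\dot H^1\subset L^{2d/(d-2)}$ be the completion of $C_c^\infty$ under $\|\nabla u\|$. The form $Q(u)=4\|\nabla u\|^2-\int Vu^2$ defines an equivalent Hilbert norm on it. So $Q(u)-2\int\phi u$ has a unique minimizer $\psi$, which solves
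$$-4\Delta\psi=V\psi+\phi$$
weakly. Since $|\psi|$ does at least as well, $\psi\ge0$. Thus $\psi$ is superharmonic and not identically zero, so it is locally bounded away from zero.

Put $h=-2\nabla\psi/\psi$. For $u\in C_c^\infty$, testing the equation against $u^2/\psi$ gives
$$-4\int u\,h\cdot\nabla u-\int u^2|h|^2\ge\int Vu^2.$$
In particular, $\|uh\|\le4\|\nabla u\|$.

Apply this to smooth cutoffs of $u(x)=\sqrt{\phi(x-\theta)}$. Fatou's lemma gives $uh\in L^2$, and the inequality then passes to $u$ itself. Since $-4u\nabla u=2(x-\theta)u^2$, its left side is the saving (1.1) of $X-h(X)$. □

### 3.2 A Hardy Inequality for Coordinate Subspaces

We first show that a function of bounded frequency cannot have many concentrated marginals.

**[3.2] Lemma.** *Suppose the Fourier transform of $u\in L^2(\mathbb R^d)$ vanishes outside the ball $|\xi|\le r$. Then there are numbers $P_B$ such that*
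$$\sup_{x_B}\int|u|^2\,dx_{B^c}\le P_B\qquad\text{and}\qquad\sum_{\#B=b}P_B^2\le\frac{r^{2b}}{b!}\|u\|^4\quad\text{for each }b.$$

*Proof.* Let $\hat u$ be the unitary Fourier transform, and put
$$f_B(\xi_{B^c})=(2\pi)^{-b/2}\int|\hat u|\,d\xi_B,\qquad P_B=\|f_B\|^2.$$
For fixed $x_B$, the transform of $u$ in the remaining variables is bounded in modulus by $f_B$. Plancherel's theorem gives the first claim.

Let $i\notin B$ and $t>0$. Since $\int(t+\xi_i^2/t)^{-1}d\xi_i=\pi$, the Cauchy–Schwarz inequality gives
$$P_{B\cup\{i\}}\le\frac12\int\Big(t+\frac{\xi_i^2}{t}\Big)f_B^2.$$
Optimizing over $t$ yields $P_{B\cup\{i\}}^2\le P_B\|\xi_if_B\|^2$. Since $f_B$ also vanishes outside the ball of radius $r$,
$$\sum_{i\notin B}P_{B\cup\{i\}}^2\le r^2P_B^2.$$
Each set of size $b$ arises in $b$ ways from a set of size $b-1$. Therefore $b\sum_{\#B=b}P_B^2\le r^2\sum_{\#B=b-1}P_B^2$, and induction from $P_\emptyset=\|u\|^2$ finishes the proof. □

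The bound is on the sum of the *squares* of the $P_B$. This is what produces the exponent $1/k$ in place of $2/k$.

**[3.3] Proposition (Hardy Inequality).** *Let $w_B\ge0$ be weights on the sets of size at least three, with $\sum_Bw_B\le1$, and put*
$$W(x)=\max_B\ w_B^{1/b}\,\frac{b^2}{|x_B|^2}.$$
*Then $\int Wu^2\le1250\,\|\nabla u\|^2$ for all $u\in C_c^\infty(\mathbb R^d)$.*

*Proof.* Put $A=2\pi e^2$ and $E_N=\{W>AN^2\}$. This set is the union of the cylinders
$$|x_B|^2<\frac{w_B^{1/b}b^2}{AN^2}.$$
By Stirling's lower bound, a ball of radius $R$ in $\mathbb R^b$ has volume at most $(2\pi eR^2/b)^{b/2}/\sqrt{\pi b}$. So the cross-section of the cylinder for $B$ has volume at most
$$\sqrt{w_B}\,(b/e)^{b/2}N^{-b}/\sqrt{\pi b}.$$

Suppose that $v$ has frequencies in the ball of radius $r\le N$, and put $\omega_b=\sum_{\#B=b}w_B$. We apply Lemma 3.2, then Cauchy–Schwarz over the sets of each size, and then $b!\ge\sqrt{2\pi b}\,(b/e)^b$. This gives
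$$\int_{E_N}|v|^2\le\|v\|^2\sum_{b\ge3}\frac{\sqrt{\omega_b}\,(r/N)^b}{(\pi b)^{1/2}(2\pi b)^{1/4}}\le\frac12\Big(\frac rN\Big)^3\|v\|^2.\tag{3.4}$$
The last step is Cauchy–Schwarz over $b$. It uses $\sum\omega_b\le1$ and $\sum_{b\ge3}b^{-3/2}\le\sqrt2$, which give the constant $\pi^{-3/4}<1/2$.

For each $N$, write $u=u_N^>+\sum_{j\ge0}u_{N,j}$. Here $u_N^>$ has the frequencies $|\xi|>N$, and $u_{N,j}$ has those with $2^{-j-1}N<|\xi|\le2^{-j}N$. By (3.4),
$$\|u\,\mathbb 1_{E_N}\|\le\|u_N^>\|+2^{-1/2}\sum_{j\ge0}2^{-3j/2}\|u_{N,j}\|.$$
The theorems of Plancherel and Fubini give
$$\int_0^\infty\|u_N^>\|^2\,d(N^2)=\|\nabla u\|^2,\qquad\int_0^\infty\|u_{N,j}\|^2\,d(N^2)=3\cdot4^j\,\|\nabla u\|^2.$$
Hence, by Minkowski's inequality,
$$\int Wu^2=A\int_0^\infty\|u\,\mathbb 1_{E_N}\|^2\,d(N^2)\le A\Big(1+\sqrt{\tfrac32}\sum_{j\ge0}2^{-j/2}\Big)^2\|\nabla u\|^2.$$
The constant on the right is less than $1247$. □

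### 3.3 Saving Bound

**[3.5] Theorem (Kraft Inequality for Savings).** *Let $w_B\ge0$ be weights on the sets of size at least three, with $\sum_Bw_B\le1$. There is one estimator such that, for all such $B$ and all $\theta$,*
$$s(\hat\theta,\theta)\ge\frac{w_B^{1/b}}{320}\,s_B^+(\theta).$$
*For weights on models with $\sum_mw_m\le1$, there is one estimator such that, for all $m$ and $\theta$,*
$$s(\hat\theta,\theta)\ge\frac1{640}\sum_{B\in m}w_m^{1/b}s_B^+(\theta).$$

*Proof.* For the first claim, apply Lemma 3.1 to $V=W/320$ and use (1.2).

For the second, give the weight $w_m$ to the first set of each model, adding weights when a set recurs, and apply the first claim. Do the same for the second sets. Average the two estimators and use the convexity of the loss. □

Taking $w_m=1/M$ proves the left side of (1.3).

**[3.6] Example (All Subsets).** The weights $w_B=(b/(2ed))^b$ sum to less than one, because $\binom db\le(ed/b)^b$. So a single estimator keeps the fraction $b/(640e\,d)$ of the saving on every subset $B$, for all sizes $b\ge3$ at once. The order $b/d$ is optimal for each size, by the remark after Theorem 4.2. ‖

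## 4 Limits on the Retained Fraction

### 4.1 Arbitrary Estimators

**[4.1] Lemma.** *Suppose $\hat\theta$ retains $\kappa>0$ on a class whose sets include a family $\mathcal B$ of $k$-sets. If $\theta$ has a prior density $p$ with $J(p)<\infty$, then*
$$\kappa\,\mathbb E\frac{(k-2)^2}{k+\min_{B\in\mathcal B}|\theta_B|^2}\le\mathbb E\,s(\hat\theta,\theta)\le J(p).$$

*Proof.* The left inequality follows from (1.2). By (1.1), the average saving is at most $\mathbb E\big|\mathbb E[X-\theta\mid X]\big|^2$. Integration by parts gives $\mathbb E[X-\theta\mid X]=-\mathbb E[\nabla\log p(\theta)\mid X]$, and Jensen's inequality finishes the proof. □

Our examples are **transversal classes**. Take $k$ disjoint groups of coordinates, together with $k$ further coordinates that we call idle. Let $\mathcal B$ consist of the sets with exactly one coordinate from each group and no idle coordinate. The models are the partitions $\{B,B^c\}$ with $B\in\mathcal B$. The idle coordinates receive independent $N(0,L^2)$ priors, whose contribution to $J(p)$ vanishes as $L\to\infty$.

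**[4.2] Theorem.** *For $k\ge3$ and $M\ge1$, we have $\kappa_*(M,k)\le36M^{-1/k}$. Also, for each integer $0\le j\le k$ with $8^j\le M$,*
$$\kappa_*(M,k)\le\Big(\frac{k-j/2}{k-2}\Big)^2.$$

*Proof.* Use groups of size $n=\lfloor M^{1/k}\rfloor\ge M^{1/k}/2$, so that there are $n^k\le M$ models. Give the grouped coordinates independent Laplace priors with density $e^{-|y|/\tau}/(2\tau)$. Their total information is $kn/\tau^2$.

The smallest $|\theta_i|$ in a group is exponential with mean $\tau/n$, so $\mathbb E\min_B|\theta_B|^2=2k\tau^2/n^2$. Apply Lemma 4.1 and Jensen's inequality, and let $L\to\infty$ and then $\tau\to\infty$. We obtain
$$\kappa\le\frac{2k^2}{(k-2)^2\,n}\le\frac{18}{n}.\tag{4.3}$$

For the second claim, use $j$ groups of size $8$ with Laplace priors of scale $4\tau$, and $k-j$ groups of size one with $N(0,\tau^2)$ priors. The information is now $(k-j/2)/\tau^2$, and $\mathbb E\min_B|\theta_B|^2=(k-j/2)\tau^2$. Take the same limits. □

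This completes (1.3). If $8^8\le M\le e^k$, then $j=\lfloor\log_8M\rfloor$ lies between $8$ and $k$. The second bound is then at most $1-j/(4k)\le1-\lambda/10$, which completes (1.5).

*Remark.* The proof uses only the savings on the sets in $\mathcal B$. So (4.3) also holds for the one-set models $\{B\}$, with any number of idle coordinates. In particular, no estimator retains more than $36k/d$ on the class of all $k$-subsets of $\{1,\dots,d\}$. ◁

### 4.2 Mixtures

**[4.4] Theorem.** *For $k\ge3$ and $M\ge1$, we have $\kappa_{\rm mix}(M,k)\le76M^{-2/k}$.*

*Proof.* Use groups of size $n=\lfloor M^{1/k}\rfloor$ again, now with $N(0,\tau^2)$ priors. A mixture has $h=h'+h''$, where $h'$ comes from the sets in $\mathcal B$ and $h''$ from their complements. Whatever the weights,
$$X\cdot h'\le k-2,\qquad|h''|\le d/|X_{\rm idle}|.$$
Thus $\mathbb E|h''|^2\to0$ as $L\to\infty$. The field $h'$ is supported on the grouped coordinates, where $\mathbb E[X-\theta\mid X]=X/(1+\tau^2)$. By (1.1),
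$$\limsup_{L\to\infty}\mathbb E\,s(\hat\theta,\theta)\le\frac{2(k-2)}{1+\tau^2}.$$

For a standard normal $Z$, the hazard rate of $|Z|$ increases from $\sqrt{2/\pi}$. Hence $\mathbb P(|Z|>t)\le e^{-t\sqrt{2/\pi}}$, and so $\mathbb E\min_B|\theta_B|^2\le\pi k\tau^2/n^2$. The left inequality of Lemma 4.1, with Jensen's inequality and $\tau\to\infty$, gives
$$\kappa\le\frac{2\pi k}{(k-2)n^2}\le24\pi M^{-2/k}.\qquad\square$$

This completes (1.4).

### 4.3 Exponential Weights

**[4.5] Proposition.** *On any class of $M$ distinct partitions $\{B,B^c\}$ into sets of size at least three, Leung's mixture with uniform prior and any $\beta\in[0,\infty)$ retains at most $2/M$.*

*Proof.* Choose a smallest set $B$ in the class. It belongs to exactly one model, and every other set contains a coordinate outside $B$. Send all $\theta_i$ with $i\notin B$ to infinity. For every other set $C$, the bounded quantities $h_C^+$ and $S_C^c$ tend to zero. By dominated convergence in (1.1), the saving tends to that of $X-\rho h_B^+$, where
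$$\rho=\frac{e^{\beta S_B^c}}{e^{\beta S_B^c}+M-1}.$$

The weight $\rho$ is nonincreasing in $|x_B|$, and $\nabla\cdot h_B^+\le S_B^+$. So Stein's identity bounds this limiting saving by $2\,\mathbb E[\rho S_B^+]$. A retained fraction therefore satisfies
$$\kappa\le2\,\mathbb E[\rho S_B^+]\big/\mathbb E S_B^+\qquad\text{for every }\theta_B.$$

Let $|\theta_B|\to\infty$. The function $S_B^+$ is bounded, its mean decays only polynomially by (1.2), and $X_B$ lies in any fixed ball with exponentially small probability. Since $\rho\to1/M$ as $|x_B|\to\infty$, the right side tends to $2/M$. □

**[4.6] Example (Two-Block Shrinkage).** In Leung's leading and trailing block class, $M=d-5$, so his mixture retains at most $2/(d-5)$. This class has only two sets of each size. Theorem 3.5 with $w_B=2^{-b}$ therefore retains a fraction that does not depend on $d$. ‖

*Remark.* Consider George's equally weighted mixture for $M$ disjoint one-set models of size $k$. Its saving estimate is $|\nabla q/q|^2-2\Delta q/q$, where $q$ is the mixture pseudo-marginal. This estimate is bounded, and $q$ is harmonic where all $|x_B|^2>k-2$. Take $\theta=(t,\dots,t)$ with $t\to\infty$. On the event $|X-\theta|\le\sqrt t$, the estimate equals $\sum_B\rho_B^2S_B$, which is $(1+o(1))/M$ times the saving of one component. The complementary event has exponentially small probability, so this mixture retains at most $1/M$. ◁

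## 5 The Exact Fraction for Large Sets

Let $\kappa_1(M,k)$ be defined like $\kappa_*(M,k)$, but for classes of one-set models of size exactly $k$. Its limit is given by a one-dimensional variational problem.

**[5.1] Definition.** For a density $p$ on $\mathbb R$ and a measurable $g:\mathbb R\to[0,1]$, let $Y\sim p$, and let $\eta\in\{0,1\}$ satisfy $\mathbb P(\eta=1\mid Y)=g(Y)$. Put
$$z(p,g)=\big(\mathbb E\eta,\ J(p),\ \mathbb E[\eta Y^2],\ I(Y;\eta)\big),$$
where $I$ is mutual information. Let $\mathcal C$ be the convex cone generated by those vectors $z(p,g)$ whose entries are finite, and set
$$K(\lambda)=\inf\{Jv:(1,J,v,R)\in\mathcal C,\ R\le\lambda\}.\qquad\triangleleft$$

Rescaling $Y$ replaces $(J,v)$ by $(J/t^2,t^2v)$. So $2\sqrt{K(\lambda)}$ is the infimum of $J+v$ under the same constraint. This is a convex function of $\lambda$, and it is finite because $(1,1,1,0)\in\mathcal C$. Hence $K$ is continuous on $(0,\infty)$.

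**[5.2] Theorem.** *If $k\to\infty$ and $(\log M)/k\to\lambda\in(0,\infty)$, then $\kappa_1(M,k)\to K(\lambda)$. Moreover,*
$$\tfrac14e^{-\lambda}\le K(\lambda)\le4e^{-\lambda}.$$

The proof uses three standard devices: superadditivity of Fisher information (Carlen, 1991), IMS localization (Cycon et al., 1987), and the random covering argument of rate–distortion theory (Cover and Thomas, 1991).

*Proof.* **Attaining the limit.** Fix a class, and put $F(x)=\min_B|x_B|^2$ and $K_k=K((\log M)/k)$. Let $u$ be Lipschitz with compact support and $\|u\|=1$. Draw $Y\sim u^2$, let $B(Y)$ attain the minimum in $F(Y)$, and put $\eta_i=\mathbb 1\{i\in B(Y)\}$.

The conditional law of $(Y_i,\eta_i)$ given $Y_{<i}$ determines a vector $z(p,g)$. Take its expectation and sum over $i$. A convex set in finite dimensions contains the mean of any integrable random vector with values in it, so we obtain a vector $(k,J,v,R)\in\mathcal C$. Its entries satisfy:

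- $v=\int Fu^2$.
- $J\le4\|\nabla u\|^2$, because $\big|\partial_i(\int u^2\,dy_{>i})^{1/2}\big|^2\le\int|\partial_iu|^2\,dy_{>i}$.
- $R=\sum_iI(Y_i;\eta_i\mid Y_{<i})\le I(Y;B(Y))\le\log M$, by the chain rule.

Removing the normalization of $u$, we conclude that
$$4\|\nabla u\|^2\int Fu^2\ge k^2K_k\|u\|^4.\tag{5.3}$$

For $\delta>0$, let $\chi(t)=\delta^{-1/2}\cos(\pi t/2\delta)\,\mathbb 1\{|t|\le\delta\}$. Then $\int\chi^2=1$, $\int\chi\chi'=0$ and $\int\chi'^2=\pi^2/(4\delta^2)$. Given $u\in C_c^\infty$, put $u_t=\chi(\log F-t)\,u$. On the support of $u_t$, the function $F$ varies by a factor of at most $e^{2\delta}$. So (5.3) gives
$$4\|\nabla u_t\|^2\ge k^2K_ke^{-2\delta}\int u_t^2/F.$$
Integrate over $t\in\mathbb R$, using $|\nabla\log F|^2=4/F$ almost everywhere. Since $\int u^2/F<\infty$, the result can be rearranged as
$$4\|\nabla u\|^2\ge\Big(K_ke^{-2\delta}-\frac{4\pi^2}{\delta^2k^2}\Big)\int\frac{k^2}{F}\,u^2.$$
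With $\delta=k^{-1/2}$, Lemma 3.1 and (1.2) give $\liminf\kappa_1\ge K(\lambda)$.

**The limit cannot be exceeded.** Take a finite combination $(1,J,v,R)=\sum_la_l\,z(p_l,g_l)$ with $a_l>0$ and $R<\lambda$. Choose $\varepsilon>0$ and $R'$ with $(1+\varepsilon)R<R'<\lambda$. Form independent pairs $(Y_i,\eta_i)$, of which $\lceil(1+\varepsilon)ka_l\rceil$ have the law given by $(p_l,g_l)$. By the law of large numbers, the event
$$G=\Big\{\sum_i\eta_i\ge k,\quad\sum_i\eta_iY_i^2\le(1+2\varepsilon)kv,\quad\log\frac{\mathbb P(\eta\mid Y)}{\mathbb P(\eta)}\le kR'\Big\}$$
has probability tending to one.

Draw $M$ independent copies of the vector $\eta$, independently of $Y$. Given $Y$, each copy forms with $Y$ a pair in $G$ with probability at least $e^{-kR'}\mathbb P(G\mid Y)$. So the probability that none does is at most
$$\mathbb E\exp\{-Me^{-kR'}\mathbb P(G\mid Y)\}\to0.$$
Fix a realization of the copies that does at least as well. Discard those with fewer than $k$ ones, and trim the supports of the others to size $k$. For the resulting class, $F(Y)\le(1+2\varepsilon)kv$ with probability $1-o(1)$.

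For large $k$, the prior $\theta=\tau Y$ has information at most $(1+2\varepsilon)kJ/\tau^2$. Lemma 4.1 with $\tau\to\infty$ gives $\limsup\kappa_1\le(1+2\varepsilon)^2Jv$. Let $\varepsilon\to0$, take the infimum, and use the continuity of $K$.

**Bounds on $K$.** The upper bound follows from (4.3). For the lower bound, let $z(p,g)=(q,J,v,R)$ with $q>0$, and put $\mu=\sup p$ and $\sigma^2=v/q$. First, $J\ge(\int|p'|)^2\ge4\mu^2$.

The density of $Y$ given $\eta=1$ is at most $\mu/q$, so $\sigma^2\mu^2\ge q^2/12$. Its entropy is at most $\frac12\log(2\pi e\sigma^2)$, and its Kullback–Leibler divergence from $p$ is at most $R/q$. Hence also $\sigma^2\mu^2\ge e^{-2R/q}/(2\pi e)$. The geometric mean of these two bounds gives
$$Jv\ge\frac{4q^2e^{-R/q}}{\sqrt{24\pi e}}\ge\frac{q^2e^{-R/q}}4.$$
For a combination $(1,J,v,R)=\sum_la_l(q_l,J_l,v_l,R_l)$, the Cauchy–Schwarz and Jensen inequalities now yield
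$$\sqrt{Jv}\ge\frac12\sum_{l:\,q_l>0}a_lq_l\,e^{-R_l/(2q_l)}\ge\frac12e^{-R/2}.\qquad\square$$

## 6 Discussion

### 6.1 Bayesian Considerations

The estimator of Lemma 3.1 is pseudo-Bayes, with pseudo-marginal $\psi^2$. The priors of Section 4 indicate why an estimator of the optimal order must leave the convex hull of the models' estimators.

Under a diffuse Laplace prior, the Bayes rule moves almost all of the $kn$ grouped coordinates toward zero by nearly the same amount. A mixture obeys $X\cdot h'\le k-2$, so it has only one model's worth of shrinkage to distribute among them. On the transversal classes, this constraint costs a second factor of $M^{1/k}$.

### 6.2 Concluding Remarks

The fractions in (1.3)–(1.5) are worst cases over classes, and a particular class may allow more. The constants in (1.3) and (1.4) are not optimized. For large one-set models, Theorem 5.2 places the true constant between $1/4$ and $4$.

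Three questions remain open.

1. The power weights cost about as much to compute as exponential weights, but the estimator of Theorem 3.5 solves a linear equation on $\mathbb R^d$. We do not give an efficient algorithm for it.
2. A factor of order $1+\lambda$ separates the two sides of (1.4).
3. The exact limit is proved only for one-set models.
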